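\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\cJ}{\mathcal{J}}
\numberwithin{equation}{section}

\begin{document}
\title{Short proofs for the Boolean polynomial polytope\\
with multiple choice constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shao and Wu (arXiv:2405.14207) proved two main theorems on the polytope of
multiple choice polynomial programming (MCPP): a half-space representation
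for $\alpha$-acyclic hypergraphs, and a characterization of the facets
lifted from the multilinear polytope. We give short, self-contained proofs
of both in full generality by comparing supports. For the first, one walk
down the join tree finds a $0$-$1$ point inside the support of any vertex of
the relaxation, and no convex combination is constructed. For the second, we
cover the vertices of the MCPP polytope by copies of the Boolean cube, and
need neither a description of the affine hull nor a family of affinely
independent vertices. The latter argument also determines the codimension of
the lifted face when it is not a facet.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a partition of $[n]=\{1,\dots,n\}$ into blocks of size at least
two. Multiple choice polynomial programming (MCPP) is the problem
\begin{equation}
\label{eq:MCPP}
\max_{x\in\{0,1\}^n}\ \sum_{J\in\cJ^H}a_J\prod_{i\in J}x_i
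\qquad\text{s.t.}\qquad \sum_{i\in I}x_i=1,\ \forall\,I\in V,
\end{equation}
whose monomials are prescribed by a hypergraph $H(V,E)$ as follows. The
hyperedges $e\in E$ are subsets of $V$ with $|e|>1$. For any $e\subseteq V$,
let $\cJ^e$ be the family of sets formed by picking one index from each block
$I\in e$; in particular $\cJ^\varnothing=\{\varnothing\}$. Put
\[
L(V)=\{\{I\}\mid I\in V\},\qquad \cJ^H=\bigcup_{e\in L(V)\cup E}\cJ^e .
\]
The feasible points of Problem~\eqref{eq:MCPP} are the incidence vectors of
the sets $X\in\cJ^V$. Define $w^X\in\{0,1\}^{\cJ^H}$ by $w^X_J=1$ if and
only if $J\subseteq X$. Linearizing the problem leads to the \emph{MCPP
polytope} of Shao and Wu \cite{SW},
\[
\MC^H=\conv\{w^X\mid X\in\cJ^V\}.
\]
We abbreviate $w_i=w_{\{i\}}$ and $w(I)=\sum_{i\in I}w_i$.

\subsection{Contributions of this work}

We reprove Theorems 1.1 and 1.2 of \cite{SW}, using no result of that paper.
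A \emph{join tree} of $H$ is a tree with node set $E$ in which, for each
$I\in V$, the nodes containing $I$ span a connected subgraph. Having a join
tree is equivalent to being $\alpha$-acyclic \cite{BFMY}.

\begin{theorem}[Half-space Representation]
\label{thm:acyclic}
Let $H(V,E)$ be $\alpha$-acyclic, with a join tree $T=(E,\mathcal{E})$. Then
$\MC^H$ is the set of all $w\in\mathbb{R}_{\geq0}^{\cJ^H}$ satisfying
\begin{subequations}
\label{eq:system}
\begin{alignat}{2}
w(I)&=1, &\quad&\forall\,I\in V,\label{eq:sys_a}\\
\sum_{J\in\cJ^e:\,J\ni i}w_J&=w_i,
 &&\forall\,e\in E,\ i\in I\in e,\label{eq:sys_b}\\
\sum_{J\in\cJ^e:\,J\supseteq J_0}w_J&=\sum_{J\in\cJ^{e'}:\,J\supseteq J_0}w_J,
 &&\forall\,ee'\in\mathcal{E},\ |e\cap e'|>1,\ J_0\in\cJ^{e\cap e'}.
 \label{eq:sys_c}
\end{alignat}
\end{subequations}
\end{theorem}

The second theorem involves the \emph{multilinear polytope} \cite{DK17}
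\[
\MP^H=\conv\{z^y\mid y\in\{0,1\}^V\},\qquad
z^y_e=\prod_{I\in e}y_I\quad\text{for } e\in L(V)\cup E .
\]
Write $z_I=z_{\{I\}}$. Given an inequality $c\cdot z\leq\delta$ and sets
$\varnothing\neq S_I\subsetneq I$ for $I\in V$, substitute
$\sum_{i\in S_I}w_i$ for $y_I$ and linearize. The result is the \emph{lifted
inequality}
\begin{equation}
\label{eq:lifted}
\sum_{e\in L(V)\cup E}c_e\sum_{J\in\cJ^e:\,J\subseteq S}w_J\leq\delta,
\qquad\text{where } S=\bigcup_{I\in V}S_I .
\end{equation}
Call $H$ \emph{downward-closed} if $E$ contains every subset of size at least
two of each of its members.

\begin{theorem}[Lifted Facet-inducing Inequalities]
\label{thm:lifted}
Let $H(V,E)$ be downward-closed and let $c\cdot z\leq\delta$ induce a facet
of $\MP^H$. For $b\in\{0,1\}$ put
\[
V_b=\{I\in V\mid c\cdot z=\delta\text{ for all } z\in\MP^H
\text{ with } z_I=b\}.
\]
For any sets $\varnothing\neq S_I\subsetneq I$, $I\in V$,
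inequality~\eqref{eq:lifted} induces a facet of $\MC^H$ if and only if
\begin{equation}
\label{eq:cond}
|S_I|=1,\ \forall\,I\in V_0,\quad\text{and}\quad
|S_I|=|I|-1,\ \forall\,I\in V_1 .
\end{equation}
\end{theorem}

Both proofs rest on minimality of supports. A vertex of a polyhedron
$\{w\geq0\mid Aw=b\}$ has minimal support, so for Theorem~\ref{thm:acyclic}
it is enough to find one $w^X$ inside that support. The slack of a facet also
has minimal support. For Theorem~\ref{thm:lifted} we test this property on
each Boolean cube obtained by keeping one index of $S_I$ and one index of
$I\setminus S_I$ from every block.

\subsection{Related works}

In \cite{SW}, Theorem~\ref{thm:acyclic} is proved by induction on $|E|$, with
the aid of a decomposition theorem, auxiliary hyperedges, a second relaxation
and Fourier--Motzkin elimination. Del Pia and Khajavirad \cite{DK25} treat
the binary case by induction and decomposition, and Kolman and Kouteck\'y
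\cite{KK} prove a version for tree decompositions by matching lists of
integer points. In probabilistic terms, the theorem is the classical fact
that consistent marginals on a join tree have a common extension
\cite{Vorobev,WJ}. The shortest earlier proof known to us builds this
extension as a product of conditional distributions and verifies its
marginals inductively. We keep only the step that makes this product well
defined, namely that a choice of positive weight can be continued to the next
node. The product and the verification are replaced by a one-line
perturbation. The ingredients are standard: the walk is the one used for
consistent relations on acyclic database schemes \cite{BFMY}, and finding an
integer point inside a support is the usual route to Birkhoff's theorem on
doubly stochastic matrices. See \cite{ABKLM} for the role of supports in
polytopes of marginals.

The larger saving is in Theorem~\ref{thm:lifted}. Its closest relatives are
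the lifting theorems of Koster, van Hoesel and Kolen \cite{KHK} for partial
constraint satisfaction, of Pironio \cite{Pironio} for Bell polytopes, and of
Choudhary, Barbosa and Cabello \cite{CBC} for noncontextual polytopes. The
last paper covers the hypergraphs formed by the cliques of a graph, and finds
the same obstruction as in Condition~\eqref{eq:cond}. The proofs in
\cite{Pironio,CBC} add one index at a time and work with affinely independent
families of vertices. The same substitution appears as ``collapsing'' in
\cite{EFRS} and as ``copying'' in \cite{BMS}.

Two ideas in Section~\ref{sec:lifted} come from \cite[Section 6]{SW}: to
split a set $S_I$ for the necessity, and to compare multipliers on copies of
$\MP^H$ for the sufficiency. In \cite{SW}, however, the representative of
$I\setminus S_I$ stays fixed, so the copies miss vertices in general. The
remaining coefficients then require a lemma on projections of faces and an
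induction, carried out in a full-dimensional model of $\MC^H$ after flipping
variables. We let both representatives vary. The copies then cover all
vertices, and none of these further steps is needed.

\subsection{Organization and convention}

Section~\ref{sec:basic} records two elementary facts needed for
Theorem~\ref{thm:lifted}. Sections~\ref{sec:acyclic} and~\ref{sec:lifted}
prove the two theorems, and Section~\ref{sec:con} concludes. We use the
following conventions.
\begin{itemize}
\item $\supp f$ is the set on which a function or vector $f$ is nonzero.
\item For $X\in\cJ^V$, $X_I$ is the element of $X$ in block $I$. This
identifies $\cJ^V$ with the Cartesian product of the blocks.
\item A map between $\cJ^V$ and $\{0,1\}^V$ is \emph{coordinatewise} if the
$I$th coordinate of the image depends only on the $I$th coordinate of the
argument, for each $I\in V$.
\end{itemize}

\section{Basic properties}
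\label{sec:basic}

Let $Q=\conv\{q^x\mid x\in\Omega\}$ with $\Omega$ finite, and let
$\mathcal{A}(Q)$ be the vector space of the functions $x\mapsto\ell(q^x)$ on
$\Omega$, where $\ell$ is affine. The \emph{slack} of a valid inequality
$a\cdot q\leq\delta$ is the function $h(x)=\delta-a\cdot q^x$. Put
\[
K(h)=\{f\in\mathcal{A}(Q)\mid\supp f\subseteq\supp h\}.
\]
The usual test for facets takes the following form, whether or not $Q$ is
full-dimensional.

\begin{lemma}
\label{lem:facet}
The face $F$ induced by a valid inequality with slack $h$ satisfies
$\dim Q-\dim F=\dim K(h)$. In particular, $F$ is a facet if and only if
$h\neq0$ and $K(h)=\mathbb{R}h$.
\end{lemma}

\begin{proof}
The affine functions on a point set of affine dimension $d$ form a space of
dimension $d+1$. Since $F=\conv\{q^x\mid h(x)=0\}$, restriction to the zeros
of $h$ maps $\mathcal{A}(Q)$, of dimension $\dim Q+1$, onto a space of
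dimension $\dim F+1$. Its kernel is $K(h)$, which contains $h$ and is $\{0\}$
when $h=0$.
\end{proof}

We apply this to $\MC^H$ with $\Omega=\cJ^V$, and to $\MP^H$ with
$\Omega=\{0,1\}^V$.

\begin{lemma}
\label{lem:compose}
Let $H$ be downward-closed, and let $\pi:\cJ^V\to\{0,1\}^V$ and
$\sigma:\{0,1\}^V\to\cJ^V$ be coordinatewise. If $g\in\mathcal{A}(\MP^H)$ and
$f\in\mathcal{A}(\MC^H)$, then $g\circ\pi\in\mathcal{A}(\MC^H)$ and
$f\circ\sigma\in\mathcal{A}(\MP^H)$.
\end{lemma}

\begin{proof}
Call a function on $\cJ^V$ or $\{0,1\}^V$ \emph{local} if it depends only on
the coordinates in a single $e\in L(V)\cup E$. Each of the two spaces is
spanned by local functions, and each contains all local functions. Indeed, a
function of $(X_I)_{I\in e}$ is a linear combination of the indicators
$w^X_J$, $J\in\cJ^e$. A function of $(y_I)_{I\in e}$ is a linear combination
of $1$ and the monomials $\prod_{I\in e'}y_I$ with
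$\varnothing\neq e'\subseteq e$, and these $e'$ lie in $L(V)\cup E$ by
downward-closedness. Composition with a coordinatewise map preserves
locality.
\end{proof}

\section{Proof of Theorem~\ref{thm:acyclic}}
\label{sec:acyclic}

\begin{proof}[Proof of Theorem~\ref{thm:acyclic}]
Let $P$ be the set of nonnegative solutions of Eq.~\eqref{eq:system}. For
$e\in E$, $d\subseteq e$ and $J_0\in\cJ^d$, write
\[
m_e(J_0)=\sum_{J\in\cJ^e:\,J\supseteq J_0}w_J .
\]
At $w=w^X$ this sum is $1$ if $J_0\subseteq X$ and $0$ otherwise, so
$w^X\in P$. Moreover, $P$ is bounded by Eqs.~\eqref{eq:sys_a}
and~\eqref{eq:sys_b}. It remains to show that every vertex $w$ of $P$ is some
$w^X$.

Eqs.~\eqref{eq:sys_a} and~\eqref{eq:sys_b} give $m_e(\{i\})=w_i$ and
$m_e(\varnothing)=1$. Hence Eq.~\eqref{eq:sys_c}, which reads
$m_e(J_0)=m_{e'}(J_0)$, holds for every $ee'\in\mathcal{E}$, whatever the
size of $e\cap e'$.

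Moving away from a root of $T$, choose for each node $e$ a set $J_e\in\cJ^e$
with $w_{J_e}>0$, as follows. (If $E=\varnothing$, there is nothing to
choose.) At the root a choice exists because $m_e(\varnothing)=1$. If $e'$ is
a child of $e$ and $J_0\in\cJ^{e\cap e'}$ is the part of $J_e$ in the blocks
of $e\cap e'$, then
\[
m_{e'}(J_0)=m_e(J_0)\geq w_{J_e}>0,
\]
so we can take $J_{e'}\supseteq J_0$.

Adjacent nodes now agree on their common blocks. The nodes containing a block
$I$ are connected in $T$, so they all pick the same index $X_I\in I$, and
$w_{X_I}\geq w_{J_e}>0$ for any such node $e$. If $I$ lies in no hyperedge,
take any $X_I\in I$ with $w_{X_I}>0$. The resulting $X\in\cJ^V$ satisfies
$\supp w^X\subseteq\supp w$, since $\supp w^X$ consists of the sets $\{X_I\}$
and $J_e$. Thus, for small $\varepsilon>0$, both points
$w\pm\varepsilon(w-w^X)$ are nonnegative and satisfy Eq.~\eqref{eq:system}.
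As $w$ is a vertex of $P$, we get $w=w^X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lifted}}
\label{sec:lifted}

\begin{proof}[Proof of Theorem~\ref{thm:lifted}]
Let $g(y)=\delta-c\cdot z^y$. By Lemma~\ref{lem:facet}, $g\neq0$ and
$K(g)=\mathbb{R}g$. Put $S_I^1=S_I$ and $S_I^0=I\setminus S_I$, and define
the coordinatewise surjection $\pi:\cJ^V\to\{0,1\}^V$ by
\[
\pi(X)_I=b\quad\text{if}\quad X_I\in S_I^b .
\]
At $w^X$ the inner sum in Eq.~\eqref{eq:lifted} equals
$\prod_{I\in e}\pi(X)_I$. So the lifted inequality is valid, with slack
$h=g\circ\pi\neq0$, and it induces a facet exactly when $K(h)=\mathbb{R}h$.

The set $\{z\in\MP^H\mid z_I=b\}$ is the convex hull of the points $z^y$ with
$y_I=b$. Hence $I\in V_b$ if and only if $g(y)=0$ whenever $y_I=b$, and
Condition~\eqref{eq:cond} says:
\begin{equation}
\label{eq:cond2}
\text{if } |S_I^b|>1,\text{ then } g(y)\neq0
\text{ for some } y \text{ with } y_I=1-b .
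\end{equation}

\textit{Necessity.} Suppose that $S_I^b$ contains distinct indices $i,i'$ and
that $g(y)=0$ whenever $y_I=1-b$. Move $i'$ from $S_I^b$ to $S_I^{1-b}$, and
let $\pi'$ be the resulting map. The function $f=g\circ\pi'$ belongs to
$\mathcal{A}(\MC^H)$ by Lemma~\ref{lem:compose}. It vanishes where $X_I=i'$
and equals $h$ elsewhere, so $f\in K(h)$. Take $y$ with $g(y)\neq0$. Then
$y_I=b$, so $y$ has preimages $X,X'$ under $\pi$ with $X_I=i$ and $X'_I=i'$.
We have $h(X)=h(X')$, whereas $f(X)\neq0=f(X')$. Thus
$f\notin\mathbb{R}h$.

\textit{Sufficiency.} Assume Condition~\eqref{eq:cond2} and let $f\in K(h)$.
A \emph{section} $\sigma$ is a choice of an index $\sigma_I(b)\in S_I^b$ for
each $I\in V$ and $b\in\{0,1\}$. It defines a coordinatewise map
$\sigma:\{0,1\}^V\to\cJ^V$ by $\sigma(y)_I=\sigma_I(y_I)$, and
$h\circ\sigma=g$. Therefore $f\circ\sigma$ vanishes wherever $g$ does, and it
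lies in $\mathcal{A}(\MP^H)$ by Lemma~\ref{lem:compose}. Since
$K(g)=\mathbb{R}g$,
\[
f\circ\sigma=\lambda_\sigma\,g\qquad\text{for some }
\lambda_\sigma\in\mathbb{R}.
\]
Let two sections $\sigma,\tau$ differ in just one choice,
$\sigma_I(b)\neq\tau_I(b)$. Condition~\eqref{eq:cond2} gives $y$ with
$y_I=1-b$ and $g(y)\neq0$. Then $\sigma(y)=\tau(y)$, whence
$\lambda_\sigma=\lambda_\tau$. Any two sections are joined by a sequence of
such changes, so all $\lambda_\sigma$ equal one number $\lambda$. Finally,
each $X\in\cJ^V$ equals $\sigma(\pi(X))$ for some section $\sigma$. Hence
$f(X)=\lambda g(\pi(X))=\lambda h(X)$.
\end{proof}

The same argument measures how far the lifted face is from being a facet.

\begin{corollary}
\label{cor:codim}
In the setting of Theorem~\ref{thm:lifted}, the face induced by
inequality~\eqref{eq:lifted} has codimension
$\prod_{I\in V_0}|S_I|\cdot\prod_{I\in V_1}|I\setminus S_I|$ in $\MC^H$.
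\end{corollary}

\begin{proof}
The sets $V_0$ and $V_1$ are disjoint because $g\neq0$. Let $U=V_0\cup V_1$,
and put $b_I=1-b$ for $I\in V_b$, so that $g(y)\neq0$ forces $y_I=b_I$ for
all $I\in U$. For $t\in\prod_{I\in U}S_I^{b_I}$, let $h_t$ equal $h$ where
$(X_I)_{I\in U}=t$, and $0$ elsewhere. Then $h_t=g\circ\pi^t$, where $\pi^t$
is obtained by shrinking $S_I^{b_I}$ to $\{t_I\}$ for each $I\in U$. So the
$h_t$ belong to $K(h)$; they are nonzero and have disjoint supports. For
$f\in K(h)$, the sufficiency argument shows that $\lambda_\sigma$ is
unaffected by changing any choice other than $\sigma_I(b_I)$, $I\in U$. Hence
$\lambda_\sigma$ is a function $\lambda_t$ of $t=(\sigma_I(b_I))_{I\in U}$,
and $f=\sum_t\lambda_th_t$. Thus the $h_t$ form a basis of $K(h)$, and
Lemma~\ref{lem:facet} applies.
\end{proof}

Downward-closedness entered only through Lemma~\ref{lem:compose}, but it
cannot be dropped.

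\begin{example}
Let $V=\{I_1,I_2,I_3\}$ have blocks of size two and let $E=\{V\}$, so that
Condition~\eqref{eq:cond} always holds. The inequality $z_V\leq z_{I_1}$
induces a facet of $\MP^H$, and its slack $y_{I_1}(1-y_{I_2}y_{I_3})$ is
nonzero at three points. Since $\MC^H$ is a simplex with eight vertices, the
lifted face has codimension three.
\end{example}

\section{Conclusion and discussion}
\label{sec:con}

Both main theorems of \cite{SW} follow from a comparison of supports, applied
to vertices in one case and to slacks in the other. Two questions are
suggested by the proof of Theorem~\ref{thm:lifted}.
\begin{itemize}
\item Which facets of $\MP^H$ lift to facets of $\MC^H$ when $H$ is not
downward-closed? Here $f\circ\sigma$ may leave $\mathcal{A}(\MP^H)$.
\item Corollary~\ref{cor:codim} starts from a facet of $\MP^H$. Is there a
comparable formula for the lift of an arbitrary face?
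\end{itemize}

\end{document}
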